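# A FRANK–WOLFE THEOREM FOR STATIONARY EQUILIBRIA OF INDEFINITE QUADRATIC ZERO-SUM GAMES, AND ITS COMPUTATIONAL STRENGTH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We prove that a two-person zero-sum game with quadratic payoff on polyhedra has a stationary (first-order Nash) equilibrium whenever its lower and upper values are finite, with payoff between these values. No compactness, coerciveness, convexity or monotonicity is assumed. The result fails for cubic payoffs with bilinear coupling, and it extends to pairwise zero-sum quadratic games on a network exactly when the network is bipartite. We also show that the associated search problem is complete for a class containing PLS, PPA and PPP, and that it remains hard for strongly coercive games. It therefore has no polynomial-time reduction to Brouwer's theorem, unless these three classes lie in PPAD.

**Keywords:** Equilibrium Problems, Frank–Wolfe Theorem, coerciveness, total search problems.

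## 1 INTRODUCTION

A *quadratic game* consists of nonempty polyhedra $U\subset\mathbb R^n$, $V\subset\mathbb R^m$ and a polynomial $L(x,y)$ of degree at most two, which one player minimizes over $x\in U$ and the other maximizes over $y\in V$. Put $K=U\times V$ and $T=(\nabla_xL,-\nabla_yL)$. A *stationary equilibrium* is a solution of the Equilibrium Problem

$$\text{find } z\in K \text{ such that } \langle T(z),z'-z\rangle\ge0\ \text{ for all } z'\in K. \tag{1}$$

The lower and upper values of the game are

$$v_-=\sup_{y\in V}\inf_{x\in U}L(x,y),\qquad v_+=\inf_{x\in U}\sup_{y\in V}L(x,y).$$

In minimization, the compactness in the Weierstrass Theorem can be weakened to coerciveness. For a quadratic function on a polyhedron it can be weakened further, to boundedness below. This is the theorem of Frank and Wolfe [12]. It extends to cubic functions [2], and to quadratic functions on sums of a compact set and a polyhedral cone (Kummer; see [17]).

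For Equilibrium Problems, Sosa [23] took the first of these steps, combining Ky Fan's Lemma [10] with recession cones in order to avoid monotonicity. His main application concerns quadratic games, through the function

$$f\big((x,y),(x_0,y_0)\big)=L(x_0,y)-L(x,y_0). \tag{2}$$

There he states that a saddle point exists exactly when $v_-=v_+\in\mathbb R$. However, this equality often fails for indefinite $L$, as it does for $(x-y)^2$ on $[0,1]^2$.

The direct analogue of the hypothesis of Frank and Wolfe is that $-f(\cdot,v)$ be bounded below for one $v\in K$, that is, that $v_-$ and $v_+$ be finite. For convex–concave $L$ this is known to give a solution [20, Chapter 11]. Without monotonicity, the usual existence theorems for (1) impose sign conditions on $T$ at infinity [9, 23].

Our objective is to take the second step and to determine its limits and its strength. We prove the following.

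a) If $v_-$ and $v_+$ are finite, then (1) has a solution with payoff in $[v_-,v_+]$ (Theorem 3.3). When $V$ is a point, this is the Frank–Wolfe Theorem.

b) Neither of the two extensions mentioned above holds for games (Proposition 3.5). The extension to pairwise zero-sum networks holds exactly for bipartite graphs (Theorem 3.6).

c) The search problem attached to a) is complete for the class of *auditable* problems, which contains PLS, PPA and PPP (Theorem 4.6). Hardness holds for strongly coercive games, and no condition on the payoff of the equilibrium is imposed.

On bounded polyhedra, computing a stationary point is complete for PPAD $\cap$ PLS for quadratic programs [11], and complete for PPAD for quadratic games [1, 8]. PPAD is the class that corresponds to Brouwer's theorem and to complementary pivoting [18]. By c), coerciveness cannot be efficiently reduced to compactness for indefinite games, unless PLS, PPA and PPP all lie in PPAD.

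Section 2 collects definitions and tools. Section 3 proves a) and b), and Section 4 proves c).

## 2 PRELIMINARIES

### 2.1 Coerciveness

Following [23, Definition 4.3], a game is *strongly coercive* if, for some $(x_0,y_0)\in K$, the function $L(x,y_0)-L(x_0,y)$ grows at least linearly in $\|(x,y)\|$ on $K$. Norms are Euclidean in Section 3 and maximum norms in Section 4.

### 2.2 Search problems

An NP search problem asks for a solution that has polynomial size and can be checked in polynomial time. A reduction maps instances forward and solutions back, both in polynomial time. Every problem in the following classes reduces to the corresponding task, in which the maps are polynomial-time and the domain may be exponentially large [4, 15, 18].

- PLS: given a map $g$ and an integer cost, find $i$ such that $g(i)$ is not cheaper than $i$.
- PPA: find a fixed point of an involution of $\{1,\dots,D\}$, where $D$ is odd.
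- PPP: find a collision of a map $g:\{1,\dots,D\}\to\{1,\dots,D-1\}$.

**Definition 2.1.** *A* table *associates with each instance a set of addresses of polynomial length, divided into polynomially many levels. A polynomial-time rule computes the entry at each address, a string of polynomial length, from the instance and from entries of lower levels. A* filling *assigns arbitrary entries to all addresses, and a* fault *is an address at which it violates the rule. An NP search problem is* auditable *if, for some table, a polynomial-time algorithm (the* auditor*) with oracle access to any filling returns a solution or a fault.*

One filling has no fault, so auditable problems always have solutions. The notion is not ours. It restates the class that Thapen [24] attaches to polynomial space and identifies with the Frege consistency problem of Beckmann and Buss [5, 6]. We use only Definition 2.1.

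### 2.3 Some auditing tools

Our auditors check the entries they use and stop on finding a fault. All statements below are understood with this alternative.

Let $u_i$, $0\le i<2^q$, be integers computed in polynomial time from the entries, with $q$ polynomial. We *tabulate* their sum by adding levels for the sums over dyadic blocks. Prefix sums can then be read off, and consecutive ones differ by $u_i$.

**Lemma 2.2.** *After adding polynomially many levels, an auditor can do the following.*

(a) *If a linear relation among polynomially many tabulated sums fails, find an index at which it fails for the terms. Sums whose prefix sums are known explicitly may be included.*

(b) *If $u_i\in\{0,1\}$, the tabulated sum is odd, and $\iota$ is a polynomial-time involution, find $i$ with $u_i=1$ and either $\iota(i)=i$ or $u_{\iota(i)}=0$.*

(c) *Given $i$ with $u_i=1$, find $i^*$ with $u_{i^*}=1$ such that any smaller index with this property leads to a fault.*

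**Proof.** Part (a) is bisection on the prefix sums.

For (b), tabulate $n_h=\sum\{u_i:\min(i,\iota(i))<h\}$. By (a), $n_0=0$ and $n_{2^q}$ is odd. Bisection gives $h$ with $n_{h+1}-n_h$ odd. By (a), this difference is the sum of $u_i$ over the at most two indices with $\min(i,\iota(i))=h$.

For (c), tabulate the least index with $u_i=1$ in each dyadic block. Whenever such an index is presented, check the blocks containing it. □

By (a) and (b), tabulated sums modulo 2 can be expanded, reordered and cancelled like true sums, provided the terms are matched in polynomial time. Part (c) permits induction: it suffices to turn each counterexample into a smaller one or into a solution.

**Lemma 2.3.** *All problems in PLS, PPA and PPP are auditable.*

**Proof.** For PLS, apply (c) to the pairs (cost of $i$, $i$). For PPA, apply (b) to the indicator of $\{1,\dots,D\}$.

For PPP, tabulate $n_h=\#\{i:g(i)\le h\}$. By (a), $n_0=0$ and $n_{D-1}=D$. Bisection gives $h$ with $n_{h-1}\le h-1$ and $n_h>h$. The difference of the corresponding prefix sums climbs from 0 to at least 2, by unit steps at the indices with $g(i)=h$. Two bisections give a collision. □

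## 3 EXISTENCE FOR GAMES WITH FINITE VALUES

Fix $\lambda>2\|\nabla^2L\|$. For $z=(x,y)\in\mathbb R^{n+m}$, consider the saddle envelope of [3, 13]:

$$G(z)=\min_{x'\in U}\max_{y'\in V}\Xi(z;x',y'),\qquad \Xi=L(x',y')+\tfrac\lambda2\|x'-x\|^2-\tfrac\lambda2\|y'-y\|^2 .$$

The function $\Xi$ is strongly convex in $x'$ and strongly concave in $y'$. Its unique saddle point $P(z)=(x_z,y_z)$ is characterized by

$$\lambda(z-P(z))-T(P(z))\in N_K(P(z)), \tag{3}$$

where $N_K$ is the normal cone. We recall the basic properties of $G$.

**Lemma 3.1.** *$G$ has the Lipschitz gradient $\nabla G(z)=\lambda(x-x_z,\,y_z-y)$. If $y\in V$ then $G(z)\ge L(x_z,y)$, and if $x\in U$ then $G(z)\le L(x,y_z)$.*

**Proof.** The map $T+\lambda I$ is strongly monotone with modulus $\lambda/2$, so $P$ is 2-Lipschitz by (3). The gradient formula follows from

$$\Xi(w;x_w,y_z)-\Xi(z;x_w,y_z)\le G(w)-G(z)\le\Xi(w;x_z,y_w)-\Xi(z;x_z,y_w).$$

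For the last claims, use $G(z)\ge\Xi(z;x_z,y)$ and $G(z)\le\Xi(z;x,y_z)$. □

The next lemma replaces compactness. It adapts an argument known for quadratic programs [16].

**Lemma 3.2.** *The stationary equilibria have finitely many payoffs. If $\nabla G(z_k)\to0$ and $G(z_k)\to c$, then $c$ is one of them.*

**Proof.** Write $K=\{z:Az\le\beta\}$, where each row of $A$ involves only $x$ or only $y$. For a set $I$ of rows, put

$$Z_I=\{(z,\mu):z\in K,\ A_Iz=\beta_I,\ \mu\ge0\},\qquad r(z,\mu)=T(z)+A_I^{\mathsf T}\mu. \tag{4}$$

The stationary equilibria correspond to the zeros of $r$ on the sets $Z_I$.

Take $(z,\mu),(\bar z,\bar\mu)\in Z_I$ and write $z-\bar z=(e_x,e_y)$. By the form of the rows, $\tilde e=(e_x,-e_y)$ lies in $\ker A_I$. Hence $\langle\nabla L(z),z-\bar z\rangle=\langle r(z,\mu),\tilde e\rangle$, and likewise at $\bar z$. Since $L$ is quadratic,

$$|L(z)-L(\bar z)|\le\tfrac12\big(\|r(z,\mu)\|+\|r(\bar z,\bar\mu)\|\big)\|z-\bar z\|. \tag{5}$$

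Thus $L$ is constant on the zeros of $r$ in $Z_I$, which proves the first claim.

For the second, (3) gives, along a subsequence, a fixed $I$ and points $(P(z_k),\mu_k)\in Z_I$ at which $\|r\|=\|\nabla G(z_k)\|\to0$. The set $r(Z_I)$ is a polyhedron, hence closed, so it contains 0. By Hoffman's error bound [14], the distance from $(P(z_k),\mu_k)$ to the zeros of $r$ in $Z_I$ tends to 0. By (5), $L(P(z_k))$ tends to the payoff at these zeros. Finally, $G(z_k)-L(P(z_k))\to0$. □

**Theorem 3.3.** *A quadratic game with finite $v_-$ and $v_+$ has a stationary equilibrium $z$ with $v_-\le L(z)\le v_+$.*

**Proof.** We use the deformation behind Rabinowitz's saddle point theorem [19], in the form for bounded slices due to Silva and Schechter [21, 22].

Take $a<v_-$ and $b>v_+$. Choose $(x_0,y_0)\in K$ with $L(\cdot,y_0)\ge a$ on $U$ and $L(x_0,\cdot)\le b$ on $V$. By Lemma 3.1,

$$G(x,y_0)\ge a\ \text{ on }\mathbb R^n,\qquad G(x_0,y)\le b\ \text{ on }\mathbb R^m. \tag{6}$$

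Suppose that no stationary payoff lies in $[a,b]$. By Lemma 3.2, there is $\delta>0$ such that $\|\nabla G\|\ge\delta$ wherever $a-\delta\le G\le b$.

Follow the flow of the Lipschitz field $-\nabla G/\max(\delta,\|\nabla G\|)$ for time $\theta=(b-a+\delta)/\delta$. It has speed at most 1, and it carries every $(x_0,y)$ to a point where $G\le a-\delta$. Let $\psi(y)$ be the second component of that point. Then $\psi$ is continuous and $\|\psi(y)-y\|\le\theta$.

By Brouwer's theorem, $y\mapsto y_0+y-\psi(y)$ has a fixed point in the ball of radius $\theta$ about $y_0$. At this point $\psi(y)=y_0$, which contradicts (6).

So every such interval $[a,b]$ contains a stationary payoff. There are finitely many such payoffs, so one lies in $[v_-,v_+]$. □

### 3.1 The limits of the theorem

**Example 3.4.** Theorem 3.3 covers games for which the recession conditions of [23] fail for problem (1). Take $x=(s,t)$ and $y=(\sigma,\tau)$ in $[-1,1]\times\mathbb R_+$, and

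$$L=(t-\tau)(s+\sigma+\tfrac32)+s-\sigma .$$

This game is strongly coercive, with $x_0=y_0=0$. At $z_k=(-1,k,-1,k)$, $k\ge1$, we have

$$\langle T(z_k),z-z_k\rangle=(s+\sigma+2)-\tfrac12(t+\tau-2k).$$

For each fixed $z$ this is eventually positive, so $(0,1,0,1)$ lies in the cone that [23, Theorem 4.8] requires to be $\{0\}$. If it is nonpositive, then $\langle z_k,z-z_k\rangle\ge0$, and hence $\|z\|\ge\|z_k\|$. So assumption F of [23, Theorem 4.12] fails too.

**Proposition 3.5.** *There are strongly coercive zero-sum games without stationary equilibria of each of the following kinds.*

1. *$U$ and $V$ are polyhedra, and $L=p(x)-q(y)+\langle x,Cy\rangle$ with $p,q$ cubic.*
2. *$L$ is quadratic, and $U$ and $V$ are products of a half-line and a compact convex set.*

**Proof.** Let $x=(t,\alpha,s)$ and $y=(\tau,\beta,\sigma)$ range over $[1,\infty)\times[0,1]\times[-1,1]$. With $u=\tau-t$, put

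$$L=10\,[u+2\alpha(1-u)-2\beta(1+u)]+ts^2+s(u-1)-\tau\sigma^2+\sigma(u+1).$$

For $D=10(1-2\alpha-2\beta)+s+\sigma$ we have $\partial_tL=s^2-D$ and $\partial_\tau L=D-\sigma^2$. Hence $x_0=y_0=(1,1,0)$ shows strong coerciveness.

Stationarity requires $D\le s^2$, with equality if $t>1$, and $D\le\sigma^2$, with equality if $\tau>1$. Each of the following cases contradicts this.

- If $|u|<1$, then $\alpha=\beta=0$, so $D\ge8$.
- If $|u|>1$, then $\alpha+\beta=1$, so $D\le-8$, while $t>1$ or $\tau>1$.
- If $u=1$, then $s=0$, $\sigma=1/\tau$ and $D=\sigma^2>s^2$.
- If $u=-1$, then $\sigma=0$, $s=1/t$ and $D=s^2>\sigma^2$.

For the second kind, replace $s^2$ and $\sigma^2$ in $L$ by new variables $r\in[s^2,1]$ and $r'\in[\sigma^2,1]$. Stationarity forces $r=s^2$ and $r'=\sigma^2$, and the same cases apply. □

In a *network game* on a finite graph, each vertex $i$ chooses $u_i$ in a nonempty polyhedron. It pays

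$$c_i(u)=q_i(u_i)+\sum_{j\text{ adjacent to }i}\langle u_i,B_{ij}u_j\rangle,$$

where $q_i$ is quadratic and $B_{ji}=-B_{ij}^{\mathsf T}$. A profile is stationary if it satisfies the first-order condition of every player. The counterpart of (2) is $f(u,v)=\sum_i[c_i(v_i,u_{-i})-c_i(u)]$.

**Theorem 3.6.** *A graph is bipartite if and only if every network game on it with $-f(\cdot,v)$ bounded below for some profile $v$ has a stationary profile.*

**Proof.** Let $I,I'$ be the sides of a bipartition. Put $L=\sum_{i\in I}c_i-\sum_{j\in I'}q_j$, minimized by $I$ and maximized by $I'$. Then $f$ coincides with (2), the two notions of stationarity agree, and Theorem 3.3 applies.

Conversely, let $0,1,\dots,2k$ be an odd cycle. Give all other vertices a single strategy and all other edges zero matrices. Player 0 chooses $(s,t)\in[-1,1]\times\mathbb R_+$, and player $i\ge1$ chooses $w_i\in\mathbb R$. With $w_0=s$ and $w_{2k+1}=-t$, put

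$$c_0=t(s+1)+s+sw_1+tw_{2k},\qquad c_i=w_i(w_{i+1}-w_{i-1}).$$

Then $-f(u,0)=t(s+1)+s\ge-1$. At a stationary profile, $w_{2k}=s$ and $w_1=-t$. Thus $\partial_sc_0=1$, so $s=-1$. But then $\partial_tc_0=-1$, which is impossible. □

## 4 THE STRENGTH OF THE EXISTENCE THEOREM

We consider the following search problem.

**GAME.** Given a rational quadratic game, a rational point $(x_0,y_0)\in K$ and rationals $a\le b$, find a stationary equilibrium, or $x\in U$ with $L(x,y_0)<a$, or $y\in V$ with $L(x_0,y)>b$.

We first show that GAME is auditable. We then reduce an arbitrary auditable problem to a chain of machines, the chain to a smooth function, and the function to a game.

### 4.1 Auditing the game

**Lemma 4.1.** *GAME is auditable.*

**Proof.** Assume $x_0=0$, $y_0=0$ and $n,m\ge1$, and put $D=n+m$. For rational $\lambda$ and $z$, (3) is a monotone linear complementarity problem. So $P$, $G$ and $\nabla G$ can be computed exactly in polynomial time.

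The linear programs $\min_{Z_I}\|r\|$ arising from (4) have optimal values of polynomial bit size. Choose $\delta\in(0,1]$, of polynomial bit size, below all the positive ones. Then a point with $\|\nabla G\|\le\delta$ yields a stationary equilibrium by linear programming. By Lemma 3.1, a point with $G(x,0)<a$ or $G(0,y)>b$ also yields a solution. The auditor stops if it meets a point of any of these kinds.

*Discretization.* Let $\Lambda\ge1$ be a Lipschitz constant of $\nabla G$, and put

$$s=\frac{\delta^2}{4D\Lambda},\quad \eta=\frac{s\delta^2}2,\quad J=\Big\lceil\frac{b-a}\eta\Big\rceil+2,\quad R=4s(J+2),\quad Q=[-R,R]^D .$$

Let $v(z)$ be $\nabla G(z)$ with each coordinate truncated to $[-1,1]$. If $\|\nabla G(z)\|>\delta$, Taylor's formula gives

$$G(z-sv(z))\le G(z)-\tfrac32\eta. \tag{7}$$

Choose $\rho\le s/2$ so that $G$ varies by at most $\eta/4$ between points of $Q$ at distance at most $\rho$. Take a grid through 0 whose mesh divides $s$ and is at most $\rho/(4D)$. All these numbers can be taken of polynomial bit size. For $z\in Q$, obtain $\psi(z)$ by projecting $z-sv(z)$ onto $Q$ and rounding to the grid.

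A $p$-simplex is a multiset of $p+1$ grid points of $Q$, and chains have coefficients modulo 2. A flag $\sigma=\sigma_p\supset\sigma_{p-1}\supset\cdots$ deletes one vertex at a time. With $b_i$ the barycenter of $\sigma_i$, put

$$\Phi\sigma=\sum_{\sigma_p\supset\dots\supset\sigma_0}\{\psi(b_p),\dots,\psi(b_0)\},\qquad \Pi\sigma=\sum_{e=0}^p\ \sum_{\sigma_p\supset\dots\supset\sigma_e}\{\psi(b_p),\dots,\psi(b_e)\}\cup\sigma_e .$$

These are images of the barycentric subdivision and of its standard prism. Hence

$$\partial\Phi=\Phi\partial,\qquad \partial\Pi+\Pi\partial=\Phi+\mathrm{id}, \tag{8}$$

and the terms in these identities cancel in pairs computable in polynomial time.

If an $m$-simplex $\sigma$ has diameter at most $\rho$, so does every term of $\Phi\sigma$, because $(1+s\Lambda)\frac m{m+1}\rho+\frac\rho{4D}\le\rho$.

*The table.* Label a point by the least $i$ with $y_i>0$, or by 0 if there is none. For an $m$-simplex $\sigma$, let $\omega_0(\sigma)=1$ if its labels are distinct, and $\omega_0(\sigma)=0$ otherwise.

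Tabulate the matrix $\Phi_0$ of $\Phi$ on $m$-simplices and the squares $\Phi_{i+1}=\Phi_i^2$. For $1\le j\le J$, tabulate $\omega_j=\omega_{j-2^i}\Phi_i$, where $2^i$ is the largest power of two dividing $j$. This takes polynomially many levels.

The same formula holds for each smaller $i$. Indeed, $\omega_{j-2^i}=\omega_{j-2^{i+1}}\Phi_i$ by definition, so reordering a double sum turns a failure at $i$ into a failure at $i+1$. Thus the auditor may use $\omega_{j+1}(\sigma)=\omega_j(\Phi\sigma)$.

*Three inductions.* We apply Lemma 2.2(c), ordering counterexamples first by $j$.

(A) *$\omega_j(\partial\tau)=0$ for every $(m+1)$-simplex $\tau$.* For $j=0$, the simplex $\tau$ has zero or two fully labelled facets. The inductive step follows from (8).

(B) *$\omega_j(\sigma)=0$ if, for some $i$, all vertices have $y_i>2sj$, or all have $y_i<-2sj$.* For $j=0$, the label 0 or the label $i$ is missing. The step holds because $\psi$ moves points by at most $2s$.

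(C) *$\omega_j(\sigma)=0$ if $\sigma$ has diameter at most $\rho$ and has a vertex $z$ with $\|z\|\le R-2sj$ and $G(z)<a+(j-1)\eta$.* A counterexample with $j=0$ has $\|y\|\le\rho$, so $G(x,0)<a$. For the step, suppose the hypothesis holds at $j+1$. Every term of $\Phi\sigma$ has the vertex $\psi(b_m)$, which is within $2s$ of $z$. By (7), $G(\psi(b_m))\le G(z)-\eta$. So the hypothesis holds at $j$ for every term.

*Conclusion.* Let $c$ be the sum of the simplices of the Kuhn triangulation of the grid cube $\{0\}\times[-R/2,R/2]^m$. Exactly one of them is fully labelled: it starts at 0 and raises the coordinates in the order $m,\dots,1$. So $\omega_0(c)=1$. By (8),

$$\omega_{j+1}(c)+\omega_j(c)=\omega_j(\partial\Pi c)+\omega_j(\Pi\partial c).$$

The two terms on the right vanish by (A) and (B). Bisection on $j$ therefore gives $\omega_J(c)=1$, and Lemma 2.2(a) gives a simplex $\sigma$ of $c$ with $\omega_J(\sigma)=1$. By (C), its vertices satisfy $G(0,y)\ge a+(J-1)\eta>b$, and so they yield a solution. □

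### 4.2 Chains of machines

A *chain* consists of machines $k=0,\dots,N$ with states in $\{\pm1\}^\ell$. They have step maps $A_{k,j}$ for $0\le j<J$, outputs $o_k(s)\in\{\pm1\}$, and relations $R_{k,j}$ for $k<N$ and $j\le J$. The numbers $N$ and $J$ are written in binary, and all the data are polynomial-time computable. We require:

(L1) $(\mathbf 1,\mathbf 1)\in R_{k,0}$, and $(s,s')\in R_{k,j}$ implies $(A_{k,j}s,A_{k+1,j}s')\in R_{k,j+1}$.

(L2) Machines 0 and $N$ never change state, $o_0\equiv-1$ and $o_N\equiv1$.

An index $k$ is a *break* if $o_k(s)\ne o_{k+1}(s')$ for some $(s,s')\in R_{k,J}$.

**Lemma 4.2.** *From an instance of an auditable problem one can construct a chain, and from any break of it a solution, both in polynomial time.*

**Proof.** *Step 1: from tables to histories.* By copying entries upward and adding dummy reads, assume that all entries of positive level read the same number of entries, all from the level just below.

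Consider the program that evaluates each address in turn by recursion, keeping one memory frame per level. Its steps $A_j$, $j<J$, are calls and returns. It uses polynomial space, and the times at which a call starts and ends can be computed from its position in the recursion.

Let $c_0=\mathbf 1,c_1,\dots,c_J$ be any sequence of memory contents. An *error* is an index $j$ with $c_{j+1}\ne A_j(c_j)$. The sequence assigns an argument and a result to each call. A call is *correct* if its result and the arguments of its subcalls follow, by the rule, from its argument and the results of its subcalls.

An incorrect call reveals an error. Either a step that starts or ends the call or one of its subcalls is wrong, or its frame changes during a subcall. In the latter case bisection locates the change.

Suppose two calls have equal arguments and different results. Then one of them is incorrect, or two corresponding subcalls have equal arguments and different results. Descending, we reach an incorrect call.

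Now fill the table with the results of the top-level calls, checking their arguments. A fault gives an incorrect call, or a subcall that disagrees with the top-level call for the same address. So we obtain a polynomial-time algorithm that queries the sequence and returns a solution or an error. We may assume that it queries exactly $q$ distinct nonzero times, and that it reports $j$ only when it knows both $c_j$ and $c_{j+1}$.

*Step 2: from histories to a chain.* Order the lists $k$ of $q$ possible answers lexicographically, and identify them with consecutive integers. The list $k$ determines the query times $t_1(k),\dots,t_q(k)$, where $t_i(k)$ depends only on the first $i-1$ answers.

Machine $k$ runs the program and records the memory contents at these times, in slots initialized to $\mathbf 1$. It outputs $+1$ exactly when its record is lexicographically smaller than $k$. Add an idle machine at each end, as in (L2); the renumbering is left implicit.

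A state is *sound* at time $j$ if $c_0=\mathbf 1$, the contents recorded so far and the current contents define a single-valued partial sequence without errors. Relate two states if both are sound, have the same current contents, and agree at their common recorded times. When one machine is idle, require only that the other state be sound. Then (L1) holds.

The first pair is not a break, since both of its outputs are $-1$. Suppose machine $k$ and its successor give different outputs in related states. We claim that the record of machine $k$ equals $k$.

This is clear for the last list. Otherwise, let $p$ be the first position at which $k$ and $k+1$ differ. After position $p$, the answers in $k$ are maximal and those in $k+1$ are minimal. The two records agree in their first $p$ positions, so the outputs can differ only if this common prefix is that of $k$. Then the second output is $+1$, and the first is $-1$ only if the record is $k$.

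Thus $k$ is a sound record. On the answers $k$ the algorithm cannot report an error, so it returns a solution. □

### 4.3 A smooth function whose critical points are breaks

Let $\varphi(u)=\int_0^u\min(1,\max(0,v))\,dv$. A *circuit* is a straight-line program with rational affine gates and gates $\varphi$. Define

$$S(u)=\varphi(2u)-\varphi(2u-1),\qquad \chi_{p,q}(u)=S(u-p)-S(u-q),$$
$$B(u)=1-S(2u)-S(-2u),\qquad \Psi(u)=S(u/8).$$

The function $S$ rises from 0 to 1 on $[0,1]$, and $S(1-u)=1-S(u)$. Also $B(0)=1$, and $B(u)=0$ for $|u|\ge\frac12$. We shall use

$$(S')^2\le8S,\qquad S'\ge S\ \text{ where }S\le\tfrac12,\qquad \Psi'\ge\Psi/2\ \text{ on }(-\infty,4]. \tag{9}$$

Circuits of polynomial size can perform three operations.

*Products of bounded quantities.* Rescale and use $\varphi(u)+\varphi(-u)=u^2/2$ for $|u|\le1$.

*Boolean maps.* Read the sign of $u$ by $S(4u+\frac12)$, and compute NAND by $S(2-u-v)$. A Boolean map $C$ thereby gets an extension $\tilde C$ that equals $C(\operatorname{sign}z)$ when all $|z_i|\ge\frac18$. Its values lie in $[0,1]$ for outputs $0,1$, and in $[-1,1]$ for outputs $\pm1$.

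*Locally finite sums.* Consider an exponentially long sum whose $k$-th term is a bounded circuit in the digits of $k$ and the variables, and vanishes unless $|u-pk|\le5$, where $p\in\{3,5\}$. Treat each residue class $k=k_0+8k'$ separately. Start from $v=u-pk_0+4p$ and extract the digits $d_i$ of $k'$, highest first, by

$$v_i=v-2^{i+3}p,\qquad d_i=S(v_i),\qquad v\leftarrow v-2^{i+3}p\,d_i .$$

Evaluate the term at these digits, with out-of-range terms set to zero, and multiply by $S(1-\sum_i\chi_{-1,1}(v_i))$. This factor vanishes if some digit is fractional. If some term of the class is nonzero, the digits are its own and the factor is 1. So the result is exactly the sum over the class. Double sums are treated by doing this twice.

**Lemma 4.3.** *From a chain one can construct in polynomial time a circuit $\tilde F$ on $\mathbb R^n\times\mathbb R$ and rationals $a<b$ and $c,\varepsilon_0>0$ such that*

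$$\tilde F(x,0)\ge a+c(1+\|x\|),\qquad \tilde F(0,y)\le b-c(1+|y|), \tag{10}$$

*and every point with $\|\nabla\tilde F\|\le\varepsilon_0$ and $a-1\le\tilde F\le b+1$ yields a break.*

**Proof.** The variables are a position $\kappa$ along the chain, a time $w$, a scalar $y$, and four registers in $\mathbb R^\ell$. We write $z^{k,j}$ for the register indexed by $(k\bmod2,\ j\bmod2)$. Introduce the weights

$$\alpha_k=\chi_{5k-5,5k+4}(\kappa),\qquad \beta_k=\chi_{5k+1,5k+3}(\kappa),\qquad \theta_k=\chi_{5k-3,5k+2}(\kappa),$$
$$\nu_j=\chi_{3j-2,3j+2}(w),\qquad \mu_j=\chi_{3j,3j+2}(w).$$

As $\kappa$ crosses $[5k,5k+5]$, five things happen in turn: $\alpha_{k+1}$ rises, $\beta_k$ rises, $\theta_k$ hands over to $\theta_{k+1}$, $\beta_k$ falls, and $\alpha_k$ falls.

Put $o=\sum_k\theta_k\tilde o_k(z^{k,J})$ and $\hat y=y-\varphi(y-3)+\varphi(-y-3)$. Let $V_{k,j}$ be the indicator of the complement of $R_{k,j}$. Let $E$ be the sum of the following nonnegative terms:

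1. $\alpha_k\nu_j\sum_iB(z_i^{k,j})$, for $k\le N$ and $j\le J$;
2. $\alpha_k\mu_j\sum_i\Psi\big(|z_i^{k,j+1}-\tilde A_{k,j}(z^{k,j})_i|\big)$, for $k\le N$ and $j<J$;
3. $\beta_k\nu_j\tilde V_{k,j}(z^{k,j},z^{k+1,j})$, for $k<N$ and $j\le J$;
4. $\mu_J\Psi(1-o\hat y)$;
5. $S(w-3J-1)B(y)$;
6. $(1-S(w-3J-2))\,S(|y|-2)$;
7. $\varphi(-\kappa)$, $\varphi(\kappa-5N)$, $\varphi(-w)$, and $\varphi(|z_i|-1)$ for every register coordinate.

With $W=3J+5$ and $M=1000(W+4)$, the function

$$F=-w+M\varphi(w-W)-\varphi(|y|-3)+ME$$

is a circuit of polynomial size. Put $a=-3J-2$ and $b=1$.

*The two slices.* On $y=0$ we have $F\ge a+1$. This is clear for $w\le3J+1$, and for larger $w$ term 4 or term 5 is at least $1/32$. On this slice $F$ also exceeds $\|(\kappa,w,z)\|$ minus an explicit constant.

Let $\gamma(y)$ be the point with $\kappa=5N\,S(\frac{y+1}2)$, $w=W\,S(|y|-1)$ and all registers equal to $\mathbf 1$. Then $E(\gamma(y),y)=0$, by (L1) when $|y|\le1$ and by (L2) when $|y|\ge1$. Hence $F(\gamma(y),y)\le-\varphi(|y|-3)$.

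So $\tilde F(x,y)=F(x+\gamma(y),y)$ satisfies (10) for some $c$ of polynomial bit size. Choose $\varepsilon_0$, also of polynomial bit size, so that $\|\nabla\tilde F\|\le\varepsilon_0$ implies $\|\nabla F\|\le\varepsilon:=1/(600\ell^2M)$.

Now take a point with $\|\nabla F\|\le\varepsilon$ and $a-1\le F\le2$. We suppose that $\lfloor\kappa/5\rfloor$ is not a break and derive a contradiction.

*First bounds.* The partial derivatives in $y$ and $w$ give $|y|<4$ and $w<W+1$. Hence $E\le10^{-3}$. In particular $-1<\kappa<5N+1$, $w>-1$, and all $|z_i|<2$. Note also that $B(u)\le0.002$ implies $|u|>\frac14$, and that $\Psi(u)\le0.002$ implies $u<\frac12$.

Suppose $w\ge W$. Only terms 5 and 7 remain, and $F$ is separable. From $M\varphi'(w-W)\le2$ we get $M\varphi(w-W)\le w-W$. Each remaining term of $ME$ is at most the absolute value of its derivative, hence at most $\varepsilon$. Thus $F\le-W+1<a-1$, which is excluded. So $w<W$, and

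$$\partial_wF=-1+M\partial_wE. \tag{11}$$

*Claim: every term $\Theta$ whose time weight has positive derivative satisfies $M\Theta\le2\ell\varepsilon$.* There are four cases.

(i) *$3j<w<3j+1$ with $j<J$.* The rising weight is $\mu_j$. If $\alpha_k>0$, the register $z^{k,j+1}$ occurs with nonzero weight only in its term 2 and in the terms 7. Put $d_i=z_i^{k,j+1}-\tilde A_{k,j}(z^{k,j})_i$, so that $|d_i|<3$. The derivatives of both terms in this coordinate are zero or have the sign of $d_i$. Hence $M\alpha_k\mu_j\Psi'(|d_i|)\le\varepsilon$, and (9) applies.

(ii) *$3j+1<w<3j+2$ with $j<J$.* The rising weight is $\nu_{j+1}$, and $\nu_j=\mu_j=1$.

If $\alpha_k\ge\frac12$, all coordinates of $z^{k,j}$ exceed $\frac14$ in absolute value, and $z^{k,j+1}$ is within $\frac12$ of $A_{k,j}(\operatorname{sign}z^{k,j})$. So term 1 for $(k,j+1)$ vanishes.

If $\beta_k\ge\frac12$, then $\alpha_k=\alpha_{k+1}=1$, and the two sign vectors at time $j$ are related. By (L1), term 3 for $(k,j+1)$ vanishes.

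Finally, let a weight $\omega\in\{\alpha_k,\beta_k\}$ lie in $(0,\frac12)$. Then no other $\alpha$ or $\beta$ has nonzero derivative, $0<\kappa<5N$, and $\mu_J=0$. If $\omega E'$ is the sum of the terms containing $\omega$, then (9) gives $M\omega E'\le M|\omega'|E'=|\partial_\kappa F|\le\varepsilon$.

(iii) *$3J<w<3J+1$.* The rising weight is $\mu_J$, and $\nu_J=1$. If $\theta_k>0$ then $\alpha_k=1$, so $\tilde o_k(z^{k,J})=\pm1$. If there are two such indices, they are $k=\lfloor\kappa/5\rfloor$ and $k+1$, and $\beta_k=1$. Their states are then related, and their outputs agree because $k$ is not a break. Thus $o=\pm1$.

Term 6 gives $|y|<3$, so $\hat y=y$. If $oy\ge1$, term 4 vanishes. Otherwise, moving $y$ in the direction $o$ does not increase term 6. So $M\mu_J\Psi'(1-oy)\le\varepsilon$, and (9) applies.

(iv) *$3J+1<w<3J+2$.* The rising weight is that of term 5. Since $\mu_J=1$, term 4 forces $|y|>\frac12$, and term 5 vanishes.

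This proves the claim. At most three of these terms are nonzero, and each satisfies $(\partial_w\Theta)^2\le8\ell\Theta$ by (9). All other terms have nonpositive derivative in $w$. By (11),

$$\partial_wF\le-1+12\ell\sqrt{M\varepsilon}<-\tfrac12,$$

which contradicts $\|\nabla F\|\le\varepsilon$. □

### 4.4 Passing to a quadratic game

The next lemma rests on the short polyhedral description of the square, an idea from [7] and [25].

**Lemma 4.4.** *Given a circuit $F$ and a rational $\varepsilon>0$, one can construct in polynomial time rational polytopes $\Sigma,\Sigma'$ and functions*

$$g(z)=\max_{\sigma\in\Sigma}\langle\sigma,Cz+e\rangle,\qquad h(z)=\max_{\sigma'\in\Sigma'}\langle\sigma',C'z+e'\rangle$$

*such that $|g-h-F|\le\varepsilon$, and $\|p-p'-\nabla F(z)\|\le\varepsilon$ for all $z$, all $p\in\partial g(z)$ and all $p'\in\partial h(z)$.*

**Proof.** Let $\varphi_k$ interpolate $\varphi$ linearly at the multiples of $2^{-k}$. It is convex, with slopes in $[0,1]$. Its values and subgradients are within $2^{-k}$ of $\varphi$ and $\varphi'$.

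On $[0,1]$ we have $\varphi_k(u)=(u-q_k(u))/2$, where $q_k$ interpolates $u-u^2$. Here $q_0=0$ and $q_k(u)=(t+q_{k-1}(t))/4$, with $t=2\min(u,1-u)$. Since $t+q_{k-1}(t)$ is nondecreasing, induction gives

$$q_k(u)=\max\Big\{\sum_{i=1}^k4^{-i}t_i:\ t_0=u,\ \ 0\le t_i\le2\min(t_{i-1},1-t_{i-1})\Big\}.$$

On all of $\mathbb R$, $\varphi_k(u)=\min\{\varphi_k(t)+t':0\le t\le1,\ t'\ge0,\ t+t'\ge u\}$. So the epigraph of $\varphi_k$ is the projection of a polyhedron with $O(k)$ inequalities.

Represent each gate by a pair $(g,h)$ of convex functions, standing for $g-h$. An input is $(z_i,0)$. At an affine gate, separate the positive and negative coefficients. At a gate $\varphi$, replace $(g,h)$ by $(\varphi_k(g-h)+h,\ h)$.

Each of these operations is convex and nondecreasing in the preceding functions. Giving each function one epigraph variable therefore expresses the final $g$ and $h$ as values of linear programs of polynomial size, with $z$ on the right-hand side. Duality gives the stated form, after the dual feasible sets are intersected with a box containing their vertices.

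The same recursion with $\varphi$ in place of $\varphi_k$ gives differentiable functions $\bar g,\bar h$ with $\bar g-\bar h=F$. The subgradients of $\varphi_k(g-h)+h$ are the vectors $\theta p+(1-\theta)p'$ with $\theta\in\partial\varphi_k(g-h)$, $p\in\partial g$ and $p'\in\partial h$. Since $\varphi'$ is 1-Lipschitz, induction over the gates bounds all errors in values and subgradients by $2^{d-k}$, with $d$ polynomial in the size of $F$. It remains to choose $k$ large enough. □

The last step uses unbounded strategies to enforce both bounds on the value of $F$.

**Lemma 4.5.** *Let a circuit $F$ satisfy (10), and let $0<\varepsilon\le c/2$. One can construct in polynomial time a strongly coercive instance of GAME whose only solutions are stationary equilibria. Each of them yields a point with $\|\nabla F\|\le\varepsilon$ and $a-\varepsilon\le F\le b+\varepsilon$.*

**Proof.** Take $g,h$ from Lemma 4.4. Write $X=(x,t)$, $Y=(y,\tau)$, $z=(x,y)$ and $r=1+t+\tau$, where $x,y$ are free and $t,\tau\ge0$. Put

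$$\Lambda=\langle\sigma,Cz+re\rangle-\langle\sigma',C'z+re'\rangle-at-b\tau .$$

For fixed $\sigma,\sigma'$, this has the form $\langle p,X\rangle+\langle q,Y\rangle+d$. Choose $H\ge\max(|a|,|b|)$ that bounds $\|p\|_1+\|q\|_1+|d|$ on $\Sigma\times\Sigma'$. The function

$$\Gamma(X,Y)=\max_\sigma\min_{\sigma'}\Lambda=r\,(g-h)(z/r)-at-b\tau$$

is $H$-Lipschitz. By (10),

$$\Gamma(X,0)\ge a+\tfrac c2\|X\|,\qquad \Gamma(0,Y)\le b-\tfrac c2\|Y\|.$$

The minimizer chooses $X$, $\rho\ge\|X\|$, $\sigma'\in\Sigma'$ and $\alpha\in[0,1]$. The maximizer chooses $Y$, $\rho'\ge\|Y\|$, $\sigma\in\Sigma$ and $\beta\in[0,1]$. With $M>\max(H+1,6H/c)$, the payoff is the quadratic polynomial

$$L=\Lambda+M\beta\big(\rho-M(1+\rho')\big)-M\alpha\big(\rho'-M(1+\rho)\big).$$

Against $Y=0$, $\rho'=0$, $\beta=1$ and any fixed $\sigma$, we have $L\ge\rho-H-M^2$. Against $X=0$, $\rho=0$, $\alpha=1$ and any fixed $\sigma'$, we have $L\le H+M^2-\rho'$. So the game is strongly coercive. We give GAME these two strategies and the valid bounds $\mp(H+M^2)$.

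Consider a stationary equilibrium. There $\sigma$ and $\sigma'$ attain the maxima defining $g(z/r)$ and $h(z/r)$, so $\Lambda=\Gamma(X,Y)$.

Suppose $\beta>0$. Then $\rho\ge M(1+\rho')$, which forces $\alpha=0$ and then $\rho=\|X\|$. Since $(X,\rho)$ ranges over a cone, stationarity gives $\langle p,X\rangle+M\beta\rho=0$. But

$$\langle p,X\rangle\ge\Gamma(X,0)-2H(1+\|Y\|)\ge(\tfrac c2M-3H)(1+\rho')>0,$$

a contradiction. Hence $\beta=0$, and symmetrically $\alpha=0$.

Stationarity in $x$ and $y$ now gives $C^{\mathsf T}\sigma=C'^{\mathsf T}\sigma'$. This vector is a common subgradient of $g$ and $h$ at $z/r$, and

$$(g-h)(z/r)=\langle\sigma,e\rangle-\langle\sigma',e'\rangle .$$

The conditions $\partial_tL\ge0$ and $\partial_\tau L\le0$ say that this number lies in $[a,b]$. By Lemma 4.4, $z/r$ is the required point. □

**Theorem 4.6.** *GAME is complete for the class of auditable problems. In particular, it is hard for PLS, PPA and PPP. Hardness holds for strongly coercive instances whose only solutions are stationary equilibria.*

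**Proof.** Membership is Lemma 4.1. For hardness, apply Lemma 4.2, then Lemma 4.3, and then Lemma 4.5 to $\tilde F$ with $\varepsilon=\min(\varepsilon_0,c/2,1)$. The three classes are covered by Lemma 2.3. □

**Corollary 4.7.** *If finding a stationary equilibrium of a strongly coercive rational quadratic game reduces in polynomial time to a problem in PPAD, then PLS, PPA and PPP are all contained in PPAD.*

This is consistent with the use of Brouwer's theorem in Theorem 3.3, because the map used there follows a flow for a time that can be exponentially long.
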